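# Extremes of the synchrosqueezing transform: null law and sharp detection boundary of the Fisher-SST test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the null distribution and the detection threshold of the test that searches for an oscillation by maximizing the synchrosqueezing transform (SST). In Gaussian noise, the maximum of SST over an arbitrary growing subset of the time-frequency plane has a Gumbel limit. For a smooth compactly supported window and a frequency band of length $N$, the test attains the exact minimax detection boundary if and only if the window is positive definite and the resolution satisfies $1/\log N\ll\alpha\ll1$. The spectrogram with the same window never attains it. Thus synchrosqueezing can recover all of the efficiency lost by tapering. For the Gaussian window, the gain over the spectrogram is unbounded, and we find its exact rate.

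## 1. Introduction

The classical test for a hidden periodicity rejects when the largest periodogram ordinate is too large [6]. For nonstationary signals the data are first multiplied by a smooth window, which gives the short-time Fourier transform (STFT). Tapering has a statistical cost: the signal energy needed for detection is multiplied by the equivalent noise bandwidth of the window [8].

SST [5] is a nonlinear modification of the STFT that moves each coefficient to a frequency estimated from its time derivative. The resulting picture is sharper, but a sharper picture need not give better inference; see [10] for a comparison of the two transforms.

Sourisseau, Wu and Zhou [13] began the distributional study of SST and proposed its maximal modulus, the *Fisher-SST statistic*, for detecting oscillations. They calibrated it by bootstrap because its limiting law was unknown. In their simulations it was more powerful than the corresponding STFT statistic. Wu and Zhou [14] justified a bootstrap under nonstationary noise and left the optimal choice of the tuning parameters open. Robustness bounds appear in [3, 15], and noiseless interference is analyzed in [2]. For linear transforms, there are Gumbel laws for evolutionary spectra on separated grids [16] and detection guarantees based on spectrogram level sets [7]. We know of no earlier limit law for the maximum of SST, and of no proof that SST improves the power of a test.

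We prove both for the continuous-time transform with the reassignment rule of [13]. The answers are governed by one number $K_\alpha$, the largest response of SST at resolution $\alpha$ to a signal of unit energy.

* The squared null maximum, divided by $K_\alpha^2$ and centered, is asymptotically Gumbel (Theorem 5.2).
* The detection threshold in a band of length $N$ is exactly $K_\alpha\sqrt{\log N}$, until $\alpha$ reaches a critical scale. Beyond that scale, finer resolution destroys power (Theorem 6.1).
* For compactly supported windows, we characterize when the threshold is minimax (Theorem 6.2). For the Gaussian window of [13], it can be made $o(\sqrt{\log N})$ (Corollary 6.3).

The first difficulty is that SST is a nonconvex functional of infinitely many Gaussian variables, and its maximizers are unknown. The tail theory of homogeneous functionals in [9] concerns a fixed dimension and nondegenerate maximizers. We keep its idea of radial scaling, but apply the scaling to $o(\log N)$ selected coordinates. The second difficulty is that SST is nonlocal: a coefficient near a zero of the STFT can be moved arbitrarily far. The third is to evaluate $K_\alpha$, which becomes a problem of unique continuation.

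Section 2 recalls SST, Section 3 evaluates $K_\alpha$, and Section 4 gives the model. Sections 5 and 6 treat the null and non-null cases, and Section 7 discusses the scope of the results. All proofs are in the appendices. We write $\hat h(\eta)=\int h(s)e^{-2\pi i\eta s}ds$, $x_\pm=\max(\pm x,0)$ and $\langle x\rangle=1+|x|$. The constants $c,C$ may change from line to line.

## 2. A summary of the SST algorithm

**Assumption 2.1.** The window $h$ is an even Schwartz function with $h(0)=1$ and $|h(s)|+|h'(s)|\le Ce^{-c|s|}$. It is positive on an open interval $I$, possibly $I=\mathbb R$, and vanishes outside $I$.

For a signal $f$ and a window $g$, let
$$V_f^{(g)}(t,\eta)=\int f(s)g(s-t)e^{-2\pi i\eta(s-t)}\,ds .$$
Put $V_f=V_f^{(h)}$ and $U_f=\frac{i}{2\pi}V_f^{(h')}$. Then
$$W_f:=U_f+\eta V_f=\frac{\partial_tV_f}{2\pi i}=\frac{V_{f'}}{2\pi i}.$$
As in [13], the reassignment rule is the complex number $\Omega_f=W_f/V_f$. Define
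$$Y_f=V_f\,e^{-|\xi-\Omega_f|^2/\alpha},\qquad T_f(t,\xi)=\int_{\mathbb R}Y_f\,d\eta,$$
with $Y_f=0$ where $V_f=0$. The SST with resolution $\alpha$ is $T_f/\sqrt{\pi\alpha}$. We work with $T_f$, for which a tone $Ae^{2\pi i\xi_0t}$ has peak height $A$.

The transform is homogeneous: $T_{cf}=cT_f$ for $c\in\mathbb C$. A time-frequency shift of $f$ translates $|T_f|$.

## 3. The response of SST to signals of unit energy

Define
$$K_\alpha=\sup\{|T_f(0,0)|:\|f\|_2\le1\},\qquad \kappa=\int\hat h_+ .$$
Since $\int\hat h=1$, we have $\kappa\ge1$, with equality exactly when $\hat h\ge0$, that is, when $h$ is positive definite.

**Theorem 3.1.** Suppose Assumption 2.1 holds and $0<\alpha\le C_0$.

1. For every $\epsilon>0$, $c_\epsilon\alpha^\epsilon\le K_\alpha\le C$.
2. If $|I|<\infty$, then $\inf_{\alpha_1\le\alpha\le C_0}K_\alpha>|I|^{-1/2}$ for every $\alpha_1\in(0,C_0]$, and
$$\lim_{\alpha\to0}K_\alpha=\kappa\,|I|^{-1/2}.$$
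3. If $h(s)=e^{-s^2/2}$, then, as $\alpha\to0$,
$$K_\alpha\sim\left(\frac{\log\log(1/\alpha)}{8\log(1/\alpha)}\right)^{1/4}.$$

The mechanism in part 2 is as follows. To produce a large value at fine resolution, $f$ must make $W_f=\widehat{hf'}/2\pi i$ nearly vanish on a set of positive measure. Analyticity then forces $f$ to be nearly constant on all of $I$, including the places where $h$ is tiny. A false peak must therefore carry the energy of an untapered tone. The factor $\kappa$ appears because a small perturbation can switch off the negative lobes of $\hat h$.

## 4. Mathematical model for the analysis

**Assumption 4.1.** We observe $f+\Phi$. The noise $\Phi$ is circular complex Gaussian white noise, with $\mathbb E|\Phi(\varphi)|^2=\|\varphi\|_2^2$. The signal is $f(t)=Ae^{2\pi i(\xi_0t+\phi_0)}$, where $A\ge0$, $\xi_0\in[1,N-1]$ and $\phi_0$ may depend on $N$. The null case is $A=0$.

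**Assumption 4.2.** The resolution $\alpha=\alpha_N$ satisfies $(\log N)^{-C_0}\le\alpha\le C_0$ for an arbitrary fixed $C_0$.

Assumptions 2.1, 4.1 and 4.2 are in force from now on, and limits are taken as $N\to\infty$. We abbreviate
$$u=\sqrt{\log N},\qquad w=u^{1/20},\qquad K=K_\alpha .$$
Theorem 3.1 gives $u^{-o(1)}\le K\le C$.

## 5. Statistical analysis of the maximum of SST

### 5.1. Preparation for the distribution of the maximum

Let $\mathbb L=\mathbb Z\times\frac12\mathbb Z$. A *block* is a nonempty compact subset of
$$k^0+[-w^2,w^2]\times[-u^{4/3},u^{4/3}]$$
for some $k^0\in\mathbb L$. For a compact set $B$, put $X_B=\sup_B|T_\Phi|/K$.

**Proposition 5.1.** Let $x=x_N\asymp u$ and fix $y\in\mathbb R$. Uniformly over blocks $B$,
$$\mathbb P(X_B>x)=e^{-x^2+o(u^2)},\tag{5.1}$$
$$\frac{\mathbb P(X_B^2>x^2+y)}{\mathbb P(X_B^2>x^2)}\longrightarrow e^{-y}.\tag{5.2}$$

### 5.2. Distribution of the maximum

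**Theorem 5.2.** Let $D_N\subset\mathbb R^2$ be compact sets that meet $N^{1+o(1)}$ of the squares $j+[0,1)^2$, $j\in\mathbb Z^2$. There are constants $b_N\sim\log N$ such that, for all $y\in\mathbb R$,
$$\mathbb P\left(K_\alpha^{-2}\sup_{D_N}|T_\Phi|^2-b_N\le y\right)\longrightarrow e^{-e^{-y}} .$$

No regularity of $D_N$ is needed. It may be a frequency grid at one time as in [13], a time-frequency grid as in [14], a whole band, or a region of the plane. The same law holds for real colored noise after normalization.

**Corollary 5.3.** Let $p$ be even and smooth, with $\inf p>0$ and with $p$ and all its derivatives bounded. Let $\Psi$ be real stationary centered Gaussian noise with spectral density $p(\cdot/N)$. If also $D_N\subset\{\xi\ge(\log N)^3\}$, then Theorem 5.2 holds for $T_\Psi(t,\xi)/\sqrt{p(\xi/N)}$, with the same $b_N$.

## 6. An application: the power of oscillatory component detection

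### 6.1. The threshold of the Fisher-SST test

Fix a level $a\in(0,1)$. The *Fisher-SST test* rejects when
$$M_{f+\Phi}=\sup_{0\le\xi\le N}|T_{f+\Phi}(0,\xi)|$$
exceeds its null $(1-a)$-quantile. We say that a test has *sharp threshold* $\tau_N$ if its power tends to $1$ whenever $\liminf A/\tau_N>1$, and to $a$ whenever $\limsup A/\tau_N<1$.

**Theorem 6.1.** Put $\tau_N=K_\alpha\sqrt{\log N}$.

1. If $\sqrt\alpha\,\tau_N\to\infty$, then the Fisher-SST test has sharp threshold $\tau_N$.
2. If $\sqrt\alpha\,\tau_N=O(1)$, put $A^\circ=\tau_N^{1/2}\alpha^{-1/4}$. The power tends to $a$ when $A/A^\circ\to0$. If $\hat h\ge0$, it tends to $1$ when $A/A^\circ\to\infty$.

Part 1 also holds for slowly modulated signals $Ag_N(t)e^{2\pi i(\xi_0t+\phi_0)}$. Here $g_N(0)=1$, $\sup_I|g_N'|=o(\sqrt\alpha)$, and $g_N$ and each of its derivatives are bounded on $I$ uniformly in $N$.

### 6.2. Minimax optimality and comparison with the STFT

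The *Fisher-STFT test* uses $V$ in place of $T$. It has the classical sharp threshold
$$\tau_N^{\rm STFT}=\frac{\|h\|_2}{\int h}\sqrt{\log N}.\tag{6.1}$$
Both tests depend only on the data in $I$. When $|I|<\infty$, put
$$A_N^*=\sqrt{\log N/|I|}.$$
Call a test *sharp minimax* if its power tends to $1$ along every sequence of alternatives with $\liminf A/A_N^*>1$. The first part of the next theorem, which is standard [11], justifies the name.

**Theorem 6.2.** Suppose $|I|<\infty$.

1. If $\limsup A/A_N^*<1$, then every test of asymptotic level $a$ based on the data in $I$ has worst-case power at most $a+o(1)$.
2. The Fisher-STFT test is never sharp minimax.
3. The Fisher-SST test is sharp minimax if and only if
$$\hat h\ge0,\qquad\alpha\to0,\qquad\alpha\log N\to\infty .$$

The normalized convolution of an even nonnegative bump with itself is an admissible window with $\hat h\ge0$. For a concrete comparison, the Parzen window has $|I|\,\|h\|_2^2/(\int h)^2=604/315$. After a slight positive definite mollification, the spectrogram thus needs about $1.92$ times the signal energy that SST needs.

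**Corollary 6.3.** For $h(s)=e^{-s^2/2}$ and $\alpha=\log\log N/\log N$, the Fisher-SST test has sharp threshold
$$\left(\frac{\log\log\log N}{8\log\log N}\right)^{1/4}\sqrt{\log N},$$
whereas $\tau_N^{\rm STFT}=(4\pi)^{-1/4}\sqrt{\log N}$.

## 7. Discussion and conclusion

### 7.1. Relationship with the untapered periodogram

Our comparison holds the window fixed. The boundary $A_N^*$ is also attained by the untapered periodogram on $I$. Theorem 6.2 says that SST reaches it from tapered coefficients, for every admissible positive definite taper. For the Gaussian window, the gain comes from data in the tails of the window, which the spectrogram nearly ignores.

The two conditions on $\alpha$ have separate roles. The condition $\alpha\to0$ makes it costly for noise to imitate a tone. The condition $\alpha\log N\to\infty$ keeps the squeezing kernel wider than the reassignment error of a barely detectable tone, which is of order $1/A$.

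### 7.2. Future work

The results are asymptotic, with logarithmic scales, and we identify $b_N$ only to first order. They do not cover sampled data, non-Gaussian noise, or the polynomially small resolutions used in [13, 14]. The analysis of $K_\alpha$ also relies on the complex reassignment rule. The common variant that uses only $\operatorname{Re}\Omega_f$ leads to a different extremal problem, which we leave open.

## Appendix A. Proofs for Section 3

**Lemma A.1.** For $\alpha\le C_0$,
$$|Y_f-Y_g|\le C\alpha^{-1/2}\big(|U_{f-g}|+\langle\eta-\xi\rangle|V_{f-g}|\big),\tag{A.1}$$
$$|Y_f|\le\frac{2|U_f|}{|\eta-\xi|}+|V_f|e^{-(\eta-\xi)^2/4\alpha},\tag{A.2}$$
$$\int_{|\eta-\xi|>r}|Y_f|\,d\eta\le Cr^{-1/2}\|f\|_2\qquad(r\ge1).\tag{A.3}$$

*Proof.* We have $Y_f=\psi(V_f,U_f+(\eta-\xi)V_f)$, where $\psi(x,y)=xe^{-\varrho^2}$ and $\varrho=|y|/(\sqrt\alpha|x|)$. The function $\psi$ is continuous when extended by zero at $x=0$. Its real differentials in $x$ and $y$ have norms at most $(1+2\varrho^2)e^{-\varrho^2}\le2$ and $2\varrho e^{-\varrho^2}/\sqrt\alpha\le\alpha^{-1/2}$. This gives (A.1).

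For (A.2), either $|\Omega_f-\xi|\ge|\eta-\xi|/2$ or $|U_f/V_f|\ge|\eta-\xi|/2$. Finally, the $L^2(d\eta)$ and $L^\infty$ norms of $U_f$ and $V_f$ are at most $C\|f\|_2$. So (A.3) follows from (A.2) and the Cauchy–Schwarz inequality. ∎

In the rest of this appendix, $t=\xi=0$. The constant signal has $V_1=\hat h$, $W_1=0$ and $T_1=1$.

### A.1. Proof of Theorem 3.1, parts 1 and 2

The upper bound in part 1 follows from (A.3) with $r=1$. For the lower bound, take $f=\chi(\cdot/L)$, where $L\ge1$ and $\chi\in C_c^\infty$ equals $1$ near $0$. Every Schwartz seminorm of $(1-f)h$ and $(1-f)h'$ is $O(L^{-q})$, for every $q$. By (A.1), $|T_f-1|\le C_q\alpha^{-1/2}L^{-q}$. A suitable $L\asymp\alpha^{-1/(2q)}$ gives $K_\alpha\ge cL^{-1/2}$, which proves part 1.

Now let $|I|<\infty$. The function $\hat h$ is analytic, so its zeros are isolated.

*Strict inequality.* Take $g\in C_c^\infty(I)$ with $g(0)=1$ and $\int g=0$, and put $f=\mathbf 1_I+\epsilon g$. Then $\int V_f=1+\epsilon$ and $W_f=\epsilon W_g$. Since $1-e^{-x^2}\le\min(x,x^2)$ for $x\geq 0$, dominated convergence gives, uniformly in $\alpha\ge\alpha_1$,
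$$|T_f-1-\epsilon|\le\int\min\left\{\frac{\epsilon|W_g|}{\sqrt{\alpha_1}},\frac{\epsilon^2|W_g|^2}{\alpha_1|V_f|}\right\}d\eta=o(\epsilon).$$
As $\|f\|_2^2=|I|+O(\epsilon^2)$, a small $\epsilon$ proves the claim.

*Upper limit.* Let $\alpha_n\to0$ and $\|f_n\|_2\le1$. We may assume that $f_n$ converges weakly to some $f$. Then $V_{f_n}\to V_f$ and $W_{f_n}\to W_f$ pointwise, and boundedly on compact sets. By (A.3), the integral over $|\eta|>R$ is $O(R^{-1/2})$ uniformly in $n$.

If the analytic function $W_f$ is not identically zero, then $Y_{f_n}\to0$ almost everywhere, so $T_{f_n}\to0$. Otherwise $hf'=0$ as a distribution. Thus $f$ equals a constant $z$ on $I$, with $|z|\le|I|^{-1/2}$, and $V_f=z\hat h$. The exponential weights lie in $[0,1]$ and $\int\hat h_-<\kappa$. Hence $\limsup|T_{f_n}|\le\kappa|z|$.

*Lower limit.* Given $\varphi\in C_c^\infty(I)$, let $g$ be a primitive of $2\pi i\varphi/h$ on $I$, extended by zero. Then $W_g=\hat\varphi$. Using $f=\mathbf 1_I+\sqrt\alpha\,g$ and dominated convergence, we get
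$$\liminf_{\alpha\to0}K_\alpha\ge|I|^{-1/2}\int\hat h\,e^{-|\hat\varphi/\hat h|^2}\,d\eta .$$
The functions $\hat\varphi$ are dense in $L^2[-R,R]$. Indeed, an element orthogonal to all of them has an entire inverse Fourier transform that vanishes on $I$. We may therefore let $\hat\varphi$ tend almost everywhere on $[-R,R]$ to $L\mathbf 1_{\{\hat h<0\}}$. Letting $L\to\infty$ and then $R\to\infty$ makes the integral approach $\kappa$. ∎

### A.2. Proof of Theorem 3.1, part 3

Put $n=\lfloor\log(1/\alpha)/\log\log(1/\alpha)\rfloor$ and $r=\lceil\log n\rceil$, so that $\sqrt\alpha=n^{-n/2+o(n)}$. We must show that $K_\alpha\sim(8n)^{-1/4}$.

**Lemma A.2.** Let $H$ be entire, with $|H|\le n^{o(n)}$ on $|z|\le\sqrt n$. Suppose $|H|\le n^{-n/2+o(n)}$ on a set $E\subset[-r,r]$ of measure at least $\mu\in(0,1]$. Then $|H|\le\mu^{-n}n^{-n/2+o(n)}$ on $|z|\le r$.

*Proof.* By Cauchy's estimates, the Taylor polynomial $P$ of degree $n$ differs from $H$ by at most $n^{-n/2+o(n)}$ on $|z|\le r$. The inequalities of Bernstein and Remez give
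$$\sup_{|z|\le r}|P|\le(1+\sqrt2)^n\sup_{[-r,r]}|P|\le(1+\sqrt2)^n(8r/\mu)^n\sup_E|P|.\qquad∎$$

Write $v(\omega)=V_f(0,\omega/2\pi)$ and $F=(2\pi)^{-1/2}e^{\omega^2/2}v$. Then $2\pi U_f=v'$ and $2\pi\Omega_f=F'/F$. With $\gamma$ the standard Gaussian measure,
$$T_f=\int F\,e^{-|F'/F|^2/(4\pi^2\alpha)}\,d\gamma .$$
The generating function of the Hermite functions gives
$$F(\omega)=(4\pi)^{-1/4}e^{\omega^2/4}\sum_{k\ge0}d_k\frac{\omega^k}{\sqrt{2^kk!}},$$
where $f\mapsto(d_k)$ is unitary from $L^2$ onto $\ell^2$. The function $F=1$ has coefficients $\beta_k$ with $\beta_{2j+1}=0$ and $\beta_{2j}^2=2\sqrt\pi\binom{2j}{j}4^{-j}$. Therefore
$$\sum_{k\le m}\beta_k^2\sim\sqrt{8m}.\tag{A.4}$$

*Lower bound.* Let $m=\lceil(1+\epsilon)n/2\rceil$ and $d_k=\beta_k\mathbf 1_{\{k<2m\}}$. For real $\omega$,
$$|F-1|\le e^{\omega^2/4}\frac{(\omega^2/4)^m}{m!},\qquad F'=\frac\omega2e^{\omega^2/4}\frac{(-\omega^2/4)^{m-1}}{(m-1)!}.$$
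Thus $\int|F-1|\,d\gamma\le C\Gamma(m+\frac12)/m!\to0$. Also $F\to1$ and $F'/\sqrt\alpha\to0$ pointwise. Hence $T_f\to1$, while $\|f\|_2\sim(8(1+\epsilon)n)^{1/4}$. Let $\epsilon\to0$.

*Upper bound.* Let $\|f\|_2\le1$, so that $|v|+|v'|\le Ce^{(\operatorname{Im}\omega)^2}$ on $\mathbb C$. Set
$$E=\{\omega\in[-n,n]:|v'+\omega v|\le2\pi\sqrt{\alpha\log n}\,|v|\}.$$
On $[-n,n]\setminus E$ the exponential weight is at most $1/n$. Together with $\|v\|_2\le C$ and (A.3), this gives
$$|T_f|\le\int_E|F|\,d\gamma+O(n^{-1/2}).$$

We first discard $E\setminus[-r,r]$, on which $|v|\le C/|\omega|$. The intervals $[j,j+1]$ that meet this set in measure less than $n^{-1/3}$ contribute $O(n^{-1/3}\log n)$ in total. Consider any other such interval, say with $j\ge r$. Lemma A.2, translated to $j$, gives $|v'+\omega v|\le n^{-n/7}$ on $[j-1,j+1]$. Integrating $(e^{\omega^2/2}v)'$ from $\omega-1$ to $\omega$ yields $|v|\le Ce^{-j}+n^{-n/7}$ on $[j,j+1]$. Negative frequencies are symmetric. Thus, with $E_0=E\cap[-r,r]$,
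$$|T_f|\le\int_{E_0}|F|\,d\gamma+o(n^{-1/4}).$$

If $|E_0|<n^{-1/3}$, we are done, because $v$ is bounded. Otherwise Lemma A.2, applied to $F'$, gives
$$|F-F(0)|\le n^{-\vartheta n/2+o(n)}\quad\text{on }|\omega|\le r.$$
Here we can take $\vartheta=1/3$, and we can take $\vartheta=1$ if $|E_0|\ge1$. By Cauchy's estimates on the unit circle, $|d_k-F(0)\beta_k|\le n^{-cn}$ for $k\le\vartheta'n$, for any fixed $\vartheta'<\vartheta$. Since $\sum|d_k|^2\le1$, (A.4) gives $|F(0)|\le(1+o(1))(8\vartheta n)^{-1/4}$. Therefore
$$|T_f|\le\gamma(E_0)(8\vartheta n)^{-1/4}+o(n^{-1/4}).$$
If $|E_0|\ge1$, this is the required bound. If $|E_0|<1$, then $\gamma(E_0)<1/2<3^{-1/4}$, and the bound follows again. ∎

## Appendix B. Technical lemmas for the SST analysis

An event is *negligible* if its probability is $O(N^{-q})$ for every $q$. We write $O(u^{-\infty})$ for a quantity that is $O(u^{-q})$ for every $q$. Finite-range approximation of SST was introduced in [13]. We need a version that is accurate outside negligible events.

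Take a real $\rho\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\rho(s-j)^2=1$. By Fourier series, the functions
$$e_k(s)=2^{-1/2}\rho(s-k_1)e^{2\pi ik_2s},\qquad k\in\mathbb L,$$
form a Parseval frame [4]. We may therefore write $\Phi=\sum_k\zeta_ke_k$, with independent standard complex Gaussians $\zeta_k$. For finite $J\subset\mathbb L$, let $\Phi_J=\sum_{k\in J}\zeta_ke_k$. Then $\|\Phi_J\|_2\le|\zeta_J|$, the Euclidean norm of the coefficients. Integration by parts gives
$$|V_{e_k}^{(g)}(z)|\le C_q\langle z-k\rangle^{-q},\qquad g\in\{h,h',h''\}.\tag{B.1}$$

All estimates below depend only on relative positions, so we describe them for blocks with $k^0=0$. The event
$$\mathcal G=\{|\zeta_k|\le u^2\langle k\rangle\text{ for all }k\}$$
has negligible complement. By (B.1), on $\mathcal G$ and for $|z|\le u^{5}$,
$$\sum_{|k-z|\ge w}|\zeta_k|\big(|V_{e_k}(z)|+|U_{e_k}(z)|\big)=O(u^{-\infty}).\tag{B.2}$$

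**Lemma B.1 (distant coefficients).** Let $u\le r\le u^4$ and let $B$ be a block. Outside a negligible event,
$$\sup_{(t,\xi)\in B}\int_{|\eta-\xi|>r}|Y_\Phi|\,d\eta\le Cwu^2/r .$$

*Proof.* By shift invariance and a union bound, it suffices to treat $[0,1]^2$. There $|\eta-\xi|>r$ implies $|\eta|\ge r/2$. If also $|\Omega_\Phi-\xi|\le|\eta|/4$, then $|V_\Phi|\le4|U_\Phi|/|\eta|$. Consequently
$$|Y_\Phi|\le\phi+|V_\Phi|e^{-\eta^2/16\alpha},\qquad\phi=\big(8|U_\Phi|/|\eta|-|V_\Phi|\big)_+ .$$
On $\mathcal G$, the second term integrates to $O(u^{-\infty})$. For $s\ge r/2$, put $G_s(t)=\int_{s\le|\eta|\le2s}\phi\,d\eta$. We claim that
$$\mathbb Ee^{sG_s(t)}\le C.\tag{B.3}$$

At a single point, $U_\Phi$ and $V_\Phi$ are nondegenerate and independent, because $\int hh'=0$. Their correlations across frequencies decay rapidly. So for a large fixed $L$, the covariance matrix of the pairs $(V_j,U_j)=(V_\Phi,U_\Phi)(t,\eta+jL)$, $j\in\mathbb Z$, lies between two positive multiples of the identity. The joint density of any finite collection of these pairs is then at most $\prod_j Ce^{-c|U_j|^2}$.

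Keep the $O(s)$ indices with $s\le|\eta+jL|\le2s$. For these, $\phi_j\le8|U_j|/s$, and $\phi_j=0$ unless $|V_j|\le8|U_j|/s$. Expand $\prod_j(1+(e^{sL\phi_j}-1))$ and apply the density bound to each term. This gives
$$\mathbb E\prod_je^{sL\phi_j}\le\prod_j\left(1+Cs^{-2}\int_{\mathbb C}|z|^2e^{8L|z|-c|z|^2}\,dz\right)\le C.$$
Jensen's inequality in $\eta\in[0,L]$ proves (B.3).

We have $\big|\partial_t|V^{(g)}|\big|\le|V^{(g')}|$. Hence, on $\mathcal G$, the function $G_s$ is Lipschitz on $[0,1]$ with constant $Cu^2s^2\le Cs^4$. A net of mesh $s^{-5}$ and (B.3) give
$$\mathbb P\big(\mathcal G,\ \sup_tG_s(t)>(y+C)/s\big)\le Cs^5e^{-y}.$$
Apply this with $s=2^{j-1}r$ and $y=2^{j/2}wu^2$, and sum over $j\ge0$. ∎

For fixed $\alpha$, taking $r=u^4\to\infty$ shows that the integral defining $T_\Phi$ converges absolutely and locally uniformly, almost surely. Thus $T_\Phi$ is continuous, and by (A.1) so is $T_{f+\Phi}$.

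Let $T^{(r)}$ denote the integral restricted to $|\eta-\xi|\le r$. Let $J(B,r)$ consist of those $k\in\mathbb L$ with $|k_1-t|\le w$ and $|k_2-\xi|\le r+w$ for some $(t,\xi)\in B$. Put
$$X_B^{(r)}=K^{-1}\sup_B\big|T^{(r)}_{\Phi_{J(B,r)}}\big|,\qquad r_1=u^{5/4},\qquad r_2=u^4 .$$

**Lemma B.2 (localization).** Outside a negligible event, uniformly over blocks,
$$|X_B-X_B^{(r_1)}|=o(u),\qquad|X_B-X_B^{(r_2)}|=o(1/u).$$
Moreover, $X_B^{(r_1)}\le(1+o(1))|\zeta_{J(B,r_1)}|$.

*Proof.* Lemma B.1, (B.2) and (A.1) bound the differences by $Cwu^2/(Kr)+O(u^{-\infty})$. The last claim follows from $|T_g^{(r)}|\le(K+Cr^{-1/2})\|g\|_2$, which is a consequence of (A.3). ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of (5.1)

The gamma moment generating function shows that, for $|J|=o(u^2)$ and $x\asymp u$,
$$\mathbb P(|\zeta_J|>x)\le e^{-x^2+o(u^2)}.\tag{C.1}$$
Take $J=J(B,r_1)$, which has $m=O(w^2u^{4/3})$ elements. Lemma B.2 and (C.1) give the upper bound.

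For the lower bound, fix $z\in B$. Choose $g$ with $\|g\|_2=1$ and $|T_g(z)|\ge(1-1/u)K$. Its frame coefficients $d_k=\langle g,e_k\rangle$ satisfy $|d|=1$. By (A.1), (A.3) and the deterministic estimate (B.2), its truncation $g_J=\sum_Jd_ke_k$ satisfies $|T^{(r_1)}_{g_J}(z)|\ge(1-o(1))K$.

Fix $\epsilon>0$ and let $\delta=u^{-C_1}$, with $C_1$ large. If $|\zeta_J-(1+\epsilon)xd_J|\le\delta$, then homogeneity and (A.1) give $X_B^{(r_1)}\ge(1+\epsilon-o(1))x$. This ball has probability at least
$$\frac{\delta^{2m}}{m!}e^{-((1+\epsilon)x+\delta)^2}=e^{-(1+\epsilon)^2x^2+o(u^2)},$$
since $m\log u=o(u^2)$. Apply Lemma B.2 and let $\epsilon\to0$. ∎

### C.2. Proof of (5.2)

It suffices to show that the ratio has lower limit at least $e^{-y}$. The reverse inequality then follows by exchanging the two levels. Fix $\epsilon\in(0,1)$ and define $\theta=O(u^{-2})$ by
$$(1+\theta)^2x^2=x^2+y+\epsilon.$$
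We will multiply a set of coordinates by $1+\theta$.

**Step 1: the energy of an exceedance.** Put $R_0=u^{3/2}$ and
$$J_R=\{k\in\mathbb L:|k_1|\le2w^2,\ |k_2|\le R\}.$$
For $R_0\le R\le4R_0$, we have $J(B,r_1)\subset J_R$ and $|J_R|=O(u^{8/5})$.

Let $\mathcal E$ be the event that $X_B>x$, that $|\zeta_{J_{4R_0}}|^2\le(1+\epsilon)x^2$, and that $\mathcal G$ and the conclusions of Lemmas B.1 and B.2 for $r_1$ hold. By (5.1) and (C.1), $\mathbb P(\mathcal E)\sim\mathbb P(X_B>x)$. On $\mathcal E$, Lemma B.2 gives
$$(1-\epsilon)x^2\le|\zeta_{J_R}|^2\le(1+\epsilon)x^2\qquad(R_0\le R\le4R_0).\tag{C.2}$$
On $\mathcal E$, let $z^*=(t^*,\xi^*)$ be the first point of a fixed dense sequence in $B$ at which $|T_\Phi|>Kx$.

**Step 2: choosing the boundary.** By (B.2), Plancherel's theorem and (C.2),
$$\int_{|\eta|\le3R_0}|U_\Phi(t^*,\eta)|\,d\eta\le CuR_0^{1/2}\quad\text{on }\mathcal E.$$
Let $\Lambda_R=\{\eta:||\eta|-R|\le w\}$. The average of $\int_{\Lambda_R}|U_\Phi(t^*,\eta)|\,d\eta$ over $R\in[R_0,2R_0]$ is therefore at most $CwuR_0^{-1/2}=Cu^{0.3}$. By Fubini's theorem and Markov's inequality, there is a deterministic $R\in[R_0,2R_0]$ such that
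$$\mathcal E'=\mathcal E\cap\left\{\int_{\Lambda_R}|U_\Phi(t^*,\eta)|\,d\eta\le u^{0.4}\right\}$$
satisfies $\mathbb P(\mathcal E')\sim\mathbb P(\mathcal E)$.

**Step 3: scaling.** Put $\Phi'=\Phi+\theta\Phi_{J_R}$. On $\mathcal E'$, we compare $T_{\Phi'}(z^*)$ with $(1+\theta)T_\Phi(z^*)$ over three ranges of $\eta$.

* For $|\eta|<R-w$, the signal $\Phi'-(1+\theta)\Phi$ involves only indices at distance at least $w$ from $(t^*,\eta)$. By (B.2), (A.1) and homogeneity, the two integrals differ by $O(u^{-\infty})$.
* On $\Lambda_R$, we have $|\eta-\xi^*|\ge R_0/2$, and the changes in $U$ and $V$ are at most $C|\theta||\zeta_{J_R}|\le1$. By (A.2), both integrals are $O(u^{0.4}/R_0)=O(u^{-1.1})$.
* For $|\eta|>R+w$, the changes in $U$ and $V$ are $O((|\eta|-R)^{-q})$ for every $q$. By (A.1), the integrals of $Y_{\Phi'}$ and $Y_\Phi$ differ by $O(u^{-\infty})$. By Lemma B.1, the integral of $\theta Y_\Phi$ is $O(w/r_1)=O(u^{-1.2})$.

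Thus $T_{\Phi'}(z^*)=(1+\theta)T_\Phi(z^*)+o(K/u)$. Since $(1+\theta)x-\sqrt{x^2+y}\asymp1/u$, the scaling maps $\mathcal E'$ into $\{X_B^2>x^2+y\}$ for large $N$.

**Step 4: change of variables.** The image of $\mathcal E'$ has probability
$$(1+\theta)^{2|J_R|}\,\mathbb E\left[\mathbf 1_{\mathcal E'}\exp\left(-\frac{y+\epsilon}{x^2}|\zeta_{J_R}|^2\right)\right].$$
The prefactor tends to $1$ because $|J_R|=o(u^2)$. By (C.2), the exponential is at least $e^{-y-\epsilon-\epsilon|y+\epsilon|}$. Let $\epsilon\to0$. ∎

### C.3. Proof of Theorem 5.2

We use the blocking method of extreme value theory [12].

**Step 1: separated blocks.** Tile the plane by rectangles with sides $w^2$ and $u^{4/3}$, shifted uniformly at random. Delete the points at distance less than $3w$ in time, or less than $3r_1$ in frequency, from the boundaries of the tiles. Any given point is deleted with probability $o(1)$.

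Apply this to a maximizer of $|T_\Phi|$ on $D_N$, and to one fixed point of $D_N$ in each unit square that it meets. We obtain a deterministic shift for which the maximizer survives with probability $1-o(1)$ and at least half of the fixed points survive. The remainder of $D_N$ is a union of blocks $B_1,\dots,B_n$, with $n=N^{1+o(1)}$. The sets $J(B_i,r_1)$ are disjoint.

**Step 2: centering.** Put
$$\lambda(s)=\sum_i\mathbb P(X_{B_i}^2>s),\qquad b_N=\inf\{s:\lambda(s)\le1\}.$$
By (5.1), $b_N\sim u^2$. For every $\epsilon>0$ we have $\lambda(b_N+\epsilon)\le1\le\lambda(b_N-\epsilon)$. So (5.2) gives $\lambda(b_N+y)\to e^{-y}$.

**Step 3: Poisson approximation.** Let $E_i=\{X_{B_i}^{(r_2)}>\sqrt{b_N+y}\}$ and $p_i=\mathbb P(E_i)$. By Lemma B.2, $p_i=N^{-1+o(1)}$ and $\sum_ip_i\to e^{-y}$. Outside a negligible event, $E_i$ implies $X_{B_i}^{(r_1)}>u-o(u)$. The variables $X_{B_i}^{(r_1)}$ are independent, so
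$$\mathbb P(E_i\cap E_j)\le N^{-2+o(1)}\qquad(i\ne j).$$

Write $i\sim j$ when $i\neq j$ and $J(B_i,r_2)$ meets $J(B_j,r_2)$. This is a dependency graph for the $E_i$, of degree $u^{O(1)}$. The Chen–Stein bound [1, Theorem 1] states that
$$\Big|\mathbb P\Big(\bigcap_iE_i^c\Big)-e^{-\sum_ip_i}\Big|\le\sum_ip_i^2+\sum_i\sum_{j\sim i}\big(p_ip_j+\mathbb P(E_i\cap E_j)\big).$$
The right side is at most $N^{-1+o(1)}$. Lemma B.2 and Step 1 transfer the limit to $X_{D_N}^2$. ∎

### C.4. Proof of Corollary 5.3

For $k_2>0$, put $\zeta_k'=\zeta_k$ and $\zeta'_{(k_1,-k_2)}=\overline{\zeta_k}$. For $k_2=0$, put $\zeta'_k=\sqrt2\operatorname{Re}\zeta_k$. Then $\sum_k\zeta_k'e_k$ is real white noise. We may take $\Psi=\sum_k\zeta'_k\mathsf Pe_k$, where $\mathsf P$ is the Fourier multiplier $\sqrt{p(\cdot/N)}$.

Both $\mathsf Pe_k$ and $N(\mathsf P-\sqrt{p(k_2/N)})e_k$ satisfy (B.1), uniformly in $N$. For $(t,\xi)\in D_N$ and $|\eta-\xi|\le r_2$, we have $\eta\ge u^6/2$. Hence, outside a negligible event,
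$$(V_\Psi,U_\Psi)=\sqrt{p(\xi/N)}\,(V_\Phi,U_\Phi)+O(u^{-\infty})$$
at all such points.

Lemma B.1 also holds for $\Psi$. Its proof uses only (B.1), Gaussian tails of the coefficients, and the joint density bound. The density bound holds separately for frequencies above $L$ and below $-L$. Indeed, for real white noise the pseudocovariances decay rapidly in $|\eta+\eta'|$, and coloring changes the real covariance form by bounded factors. The remaining band $|\eta|\le L$ contributes $O(u^2/r)$ outside a negligible event, by (A.2).

By (A.1), it follows that $\sup_{D_N}|T_\Psi/\sqrt{p(\xi/N)}-T_\Phi|=o_P(K/u)$. This proves the corollary. ∎

## Appendix D. Proofs for Section 6

By shift and phase invariance, take $f\equiv A$ and let $\xi$ range over $\mathcal D=[-\xi_0,N-\xi_0]\supset[-1,1]$. We use the same noise $\Phi$ for every $N$ and suppress $t=0$. Put $\bar A=\max(A,u)$ and
$$\Omega=\Omega_{f+\Phi}=\frac{W_\Phi}{A\hat h+V_\Phi},\qquad\Pi(\xi)=\int\hat h\,e^{-|\xi-\Omega|^2/\alpha}\,d\eta .$$

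**Lemma D.1.** There is a constant $q_0$ such that, for every $\epsilon>0$,
$$\sup_{|\xi|\le\bar A^{q_0}}|T_{f+\Phi}-T_\Phi-A\Pi|=O_P(\bar A^\epsilon),\qquad\sup_{|\xi|>\bar A^{q_0}}|T_{f+\Phi}-T_\Phi|=o_P(K/u).$$

*Proof.* By (A.1), for every $q$,
$$|Y_{f+\Phi}-Y_\Phi|\le C_q\alpha^{-1/2}A\langle\eta-\xi\rangle\langle\eta\rangle^{-q}.\tag{D.1}$$
For the first claim, (D.1) and the decay of $\hat h$ show that $|\eta|>\bar A^\epsilon$ contributes $o(1)$. On $|\eta|\le\bar A^\epsilon$, the integrand of the difference is at most $2|V_\Phi|$, which has bounded expectation.

For the second claim, put $Z=\int(|U_\Phi|+|V_\Phi|)\langle\eta\rangle^{-3/2}d\eta$, which is finite almost surely. On $|\eta|\le|\xi|^{1/2}$, (A.2) bounds both integrals by $C(A+Z|\xi|^{3/4})/|\xi|$. On the complement we use (D.1). The total is at most $C\alpha^{-1/2}\bar A(1+Z)|\xi|^{-1/4}$. This is $o_P(K/u)$ if $q_0$ is large. ∎

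Let $c_N$ be the critical value of the test. Theorem 5.2 gives $c_N\sim\tau_N$ and
$$\mathbb P\big(M_\Phi+o_P(K/u)>c_N\big)\to a.$$
By (5.1), the supremum of $|T_\Phi|$ over an interval of length $u^{O(1)}$ is $o_P(\tau_N)$. Lemma D.1 therefore has two consequences. For every $A$,
$$M_{f+\Phi}\ge A\sup_{|\xi|\le1}|\Pi|-o_P(\tau_N)-O_P(\bar A^\epsilon).\tag{D.2}$$
For $A\le u^{O(1)}$, with $\Pi^*=\sup\{|\Pi(\xi)|:\xi\in\mathcal D,\ |\xi|\le\bar A^{q_0}\}$,
$$M_{f+\Phi}=\max\big\{M_\Phi+o_P(K/u),\ A\Pi^*+o_P(\tau_N)\big\}.\tag{D.3}$$

### D.1. Proof of Theorem 6.1

**Part 1.** If $A\sqrt\alpha\to\infty$, then $\Omega/\sqrt\alpha\to0$ wherever $\hat h\ne0$. By dominated convergence,
$$\sup_\xi|\Pi(\xi)-e^{-\xi^2/\alpha}|\to0\quad\text{almost surely}.$$
When $A/\tau_N$ is bounded away from zero, (D.2) and (D.3) give both assertions. When $A/\tau_N\to0$, use $\Pi^*\le\|\hat h\|_1$ in (D.3). The general case follows by passing to subsequences.

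For a modulated signal, replace $\hat h$ by $\widehat{g_Nh}$. These functions decay rapidly, uniformly in $N$. They have integral $1$ and converge to $\hat h$. The numerator of $\Omega$ gains the term $A\widehat{g_N'h}/2\pi i=o(A\sqrt\alpha)$. So Lemma D.1 and the argument above are unchanged.

**Part 2, no power.** At a fixed $\eta$, $U_\Phi$ is independent of $V_\Phi$. Given $V_\Phi$, the variable $\operatorname{Im}\Omega=\operatorname{Im}(U_{f+\Phi}/V_{f+\Phi})$ is thus Gaussian, with standard deviation $c/|V_{f+\Phi}|$. Therefore
$$\mathbb E\Pi^*\le\int|\hat h|\,\mathbb Ee^{-(\operatorname{Im}\Omega)^2/\alpha}\,d\eta\le C\sqrt\alpha\,(A+1).$$
If $A=o(A^\circ)$, then $A\Pi^*=o_P(\tau_N)$, and (D.3) applies.

**Part 2, full power.** The continuous process $\operatorname{Im}W_\Phi$ almost surely takes both signs, because its normalized values at distant frequencies are asymptotically independent. Almost surely it is also nonzero at each of the isolated zeros of $\hat h$. So there is a random compact interval on which $\hat h>0$ and at whose endpoints $\operatorname{Im}W_\Phi$ has opposite signs.

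On this interval, $A\Omega\to W_\Phi/\hat h$ in $C^1$. Hence, for large $A$, the function $\Omega$ takes a real value $\xi_1\in[-1,1]$ there, and $|\Omega'|\le C/A$. Since $\hat h\ge0$,
$$A\Pi(\xi_1)\ge c\min(A,A^2\sqrt\alpha)\ge c\,(A/A^\circ)\,\tau_N,$$
with random positive constants. For small $\epsilon$, this dominates both $c_N$ and the errors in (D.2). ∎

The same arguments give (6.1), with $V$ in place of $T$ and $\|h\|_2$ in place of $K$. In that case (B.2) alone gives the localization, and Lemma D.1 is replaced by the identity $V_{f+\Phi}=V_\Phi+A\hat h$, where $\max|\hat h|=\int h$. Corollary 6.3 follows from (6.1), Theorem 3.1(3) and Theorem 6.1(1).

### D.2. Proof of Theorem 6.2

**Part 1.** Take $\phi_0=0$ and let $\xi_0$ be uniform on the $n\sim N|I|$ points of $|I|^{-1}\mathbb Z\cap[1,N-1]$. These tones are orthogonal on $I$. With $\mu^2=A^2|I|$, the likelihood ratio is
$$\mathcal L=\frac1n\sum_je^{2\mu\operatorname{Re}Z_j-\mu^2},$$
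where the $Z_j$ are independent standard complex Gaussians under the null. For independent centered variables and $1\le q\le2$, the von Bahr–Esseen inequality states that $\mathbb E|\sum X_j|^q\le2\sum\mathbb E|X_j|^q$. It gives
$$\mathbb E|\mathcal L-1|^{1+\epsilon}\le Cn^{-\epsilon}e^{\epsilon(1+\epsilon)\mu^2}.$$
This tends to zero for small $\epsilon$, because $\limsup\mu^2/\log n<1$. So the average power is at most $a+o(1)$.

**Part 2.** Since $h$ is not constant on $I$, the Cauchy–Schwarz inequality gives $\int h<|I|^{1/2}\|h\|_2$. Apply (6.1).

**Part 3.** Suppose first that $\alpha\log N\to\infty$. By Theorem 6.1, the sharp threshold is $K_\alpha|I|^{1/2}A_N^*$. By Theorem 3.1(2), $K_\alpha|I|^{1/2}\to1$ exactly when $\alpha\to0$ and $\kappa=1$. This proves the characterization in that case.

It remains to exclude a subsequence along which $\alpha\log N$ is bounded. Along such a subsequence, $\alpha\to0$ and $c_N\sim\kappa A_N^*$. Take $A=(1+\delta)A_N^*$ with $0<\delta<1/2$. Then $A\sqrt\alpha\le c_1$, with $c_1$ independent of $\delta$. Almost surely,
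$$\Pi^*\le\max_\pm\int\hat h_\pm\,e^{-(A\operatorname{Im}\Omega)^2/c_1^2}\,d\eta\ \longrightarrow\ \bar\Pi:=\max_\pm\int\hat h_\pm\,e^{-(\operatorname{Im}W_\Phi)^2/(c_1\hat h)^2}\,d\eta .$$
We have $\bar\Pi<\kappa$ almost surely, because $\operatorname{Im}W_\Phi\ne0$ almost everywhere. Choose $\delta$ so small that $\mathbb P(\bar\Pi<(1-2\delta)\kappa)>a$. On this event, $A\Pi^*\le(1-\delta)\kappa A_N^*$ for large $N$. By (D.3), the upper limit of the power along the subsequence is at most
$$a+\mathbb P\big(\bar\Pi\ge(1-2\delta)\kappa\big)<1 .$$
Hence the test is not sharp minimax. ∎
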